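\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks[4]
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{ass}{Assumption}

\def\d{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Lb}{\mathbb{L}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pa}{\partial}
\DeclareMathOperator{\dist}{dist}

\title{Sharp stability in constrained mean-field control with singular controls: Corridor constraints and the exponents $1/2$ and $3/5$}
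\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\vspace{-0.4in}
\begin{abstract}
This paper studies how the optimal control of a mean-field control (MFC) problem with singular controls and almost sure state-law constraints depends on the initial state. The data are time-homogeneous, the costs are strongly convex with Lipschitz gradients, and drift and volatility are fully controlled. Under affine constraints, feasible initial states in a bounded subset of $L^2$ at distance $\eps$ have optimal controls at distance $O(\eps^{1/2})$. For the scalar corridor $|X_t-\kappa\E[X_t]|\le1$, with a nondecreasing singular control, a quadratic drift cost and interaction through the mean, we find the exact worst-case modulus of continuity for every $\kappa\notin\{0,1\}$. It is $\eps^{1/2}$ if $\kappa<0$ or $\kappa>1$, and $\eps^{3/5}|\log\eps|^{1/10}$ if $0<\kappa<1$. The Lipschitz estimate stated by Bo, Wang and Yu is false, and these moduli are its optimal replacements in the corridor class.
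\end{abstract}

\section{Introduction}

In a strongly convex MFC problem without constraints, the optimal control is a Lipschitz function of the initial state. This follows from the monotonicity of the Pontryagin forward-backward SDE (FBSDE), see \cite{HP} and \cite{CD15}. Singular controls have been added to MFC models more recently. We refer to \cite{DH23} for dynamic programming and to \cite{ACF} for the mean-field monotone follower problem. For state constraints with regular controls, see \cite{Daudin} in the mean-field setting and \cite{DE,LT} for a single agent.

Quantitative stability under state constraints has mostly been studied in deterministic control. Hager \cite{Hager} proved that optimal controls and multipliers are Lipschitz in time, and Dontchev and Hager \cite{DH98} obtained Lipschitz dependence on parameters under independence and coercivity conditions. Regularity is lost when the initial point may lie on the boundary. Cannarsa, Capuani and Cardaliaguet \cite{CCC} showed that second differences of the value function are then $O(\eps^{3/2})$, which in a strongly convex problem gives the stability exponent $3/4$. See \cite{MN} for a related result under Neumann conditions.

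Bo, Wang and Yu \cite{BWY} combine singular controls with almost sure constraints on the state and its law. Their application is an interbank model in which reserves must stay in a corridor around $\kappa$ times their mean, with $0<\kappa<1$. Their Theorem 5.5 asserts that, under affine constraints and strong monotonicity, the solution of the constrained FBSDE is Lipschitz in the initial state. We know of no other stability estimate for this class of problems. It cannot hold as stated, already because of the deterministic boundary effect (Remark~\ref{rem:lip}). The goal of this paper is to find the estimate that does hold.

The deterministic exponent $3/4$ turns out to be wrong as well. Since the constraint involves the law, a singular control applied to one part of the population moves the walls seen by everybody else, and it can move them at unbounded speed. The multiplier then has no uniform modulus of continuity in time along individual paths, so the arguments of \cite{Hager,CCC} do not apply. In all our results the data are time-homogeneous, the costs are strongly convex with Lipschitz gradients, and drift and volatility are fully controlled (Assumption~\ref{ass1}). Write $\eps$ for the $L^2$ distance between two feasible initial states. For the scalar corridor $|X_t-\kappa\E[X_t]|\le 1$ with quadratic drift cost and interaction through the mean (Assumption~\ref{ass2}), we obtain the following bounds on the distance between the optimal controls.
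\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{llll}
\hline
Interaction & Modulus & Upper bound & Matching example\\
\hline
$\kappa<0$ or $\kappa>1$ & $\eps^{1/2}$ & Theorem \ref{thm:half} & Theorem \ref{thm:halfsharp}\\
$0<\kappa<1$ & $\eps^{3/5}|\log\eps|^{1/10}$ & Theorem \ref{thm:upper} & Theorem \ref{thm:lower}\\
$\kappa=0$ & $\eps^{2/3}|\log\eps|^{1/6}$ & Theorem \ref{thm:upper} & not claimed\\
\hline
\end{tabular}
\end{center}

Our first contribution concerns the exponent $1/2$. It holds on bounded sets, in any dimension and for any number of affine constraints. The proof adapts the classical passage from quadratic growth to square-root stability, cf.\ \cite{BS}. We show that this exponent is attained by scalar linear-quadratic problems with constant coefficients for every $\kappa\notin[0,1]$.

The second and main contribution is the upper bound for $0<\kappa<1$. On a time window of length $\tau$, the noise moves an agent by at most $\rho\asymp\sqrt{\tau|\log\tau|}$ with high probability. Some agents may accumulate a multiplier of order one in this window, but we prove that the population average is $O(\rho)$, uniformly in the initial law (Lemma~\ref{lem:mult}). The reason is a feedback between the two singular terms of the FBSDE. A larger average multiplier at the upper wall would raise the adjoint process of the other agents and switch off their singular control. The walls could then no longer move fast enough to produce that multiplier.

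The third contribution is an example with smooth data that attains this bound, including the logarithm, for each $\kappa\in(0,1)$. Most agents start at distance $\asymp\rho$ from the lower wall. Their reflection begins to lift the corridor at time $\asymp\tau$, and until then a minority of mass $\asymp\rho$ is held back by the upper wall. Moving the minority by $\asymp\tau$ releases it. This gives $\eps^2\asymp\rho\tau^2$ and changes the control by $\asymp\rho\tau$ in squared norm. Comparison with the case $\kappa=0$ shows that the loss is caused by the presence of the law in the constraint.

Section~\ref{sec:form} sets up the problem. Section~\ref{sec:half} treats the exponent $1/2$. Section~\ref{sec:upper} proves the upper bounds for $0\le\kappa<1$, and Section~\ref{sec:lower} constructs the matching example. Four auxiliary lemmas are proved in the Appendix.

\medskip
{\small\noindent{\bf Notations.} The following symbols recur.
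\begin{center}
\begin{tabular}{ll}
$\|\cdot\|$ & Norm of $L^2(\Omega)$\\
$\Lb^2$ & Progressively measurable processes in $L^2([0,T]\times\Omega)$\\
$\mathcal A$ & Adapted c\`adl\`ag nondecreasing $\zeta$ with $\zeta_{0-}=0$ and $\zeta_T\in L^2$\\
$[h]_s^t$, $h^*_t$ & $h(t)-h(s)$ and $\sup_{s\le t}|h(s)|$\\
$a^+$, $a^-$ & $\max(a,0)$ and $\max(-a,0)$\\
$C$, $c$ & Positive constants, depending only on the model unless stated otherwise\\
$a\asymp b$ & $cb\le a\le Cb$
\end{tabular}
\end{center}}

\section{Problem Formulation}\label{sec:form}

\subsection{MFC with singular control and affine constraints}

We work on a standard probability space with an $r$-dimensional Brownian motion $W$ and an independent atomless $\sigma$-field $\F_0$. The filtration is the augmented one generated by $\F_0$ and $W$. A control is a triple $(u,v,\zeta)\in\Lb^2\times\Lb^2\times\mathcal A$ with values in $\R^n\times\R^{n\times r}\times\R^q$. For $G\in\R^{n\times q}$, the state is
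\begin{equation}\label{eq:state}
X_t=\xi+\int_0^tu_s\,\d s+\int_0^tv_s\,\d W_s+G\zeta_t,\qquad X_{0-}=\xi.
\end{equation}
Given constant matrices $\mathsf A,\mathsf B$ and a vector $\mathsf a$, put
\[
\Cc:=\{X\in L^2(\Omega;\R^n):\ \mathsf AX+\mathsf B\E[X]+\mathsf a\ge0\text{ a.s., componentwise}\},
\]
and let $\Cc_0$ be the set of $\F_0$-measurable elements of $\Cc$. We always take $\xi\in\Cc_0$. As in \cite{BWY}, a control is admissible if $X_t\in\Cc$ for a.e.\ $t$. By right continuity this then holds for all $t<T$. The value $V(\xi)$ is the infimum over admissible controls of
\begin{equation}\label{eq:cost}
J=\E\left[\int_0^Tf(X_t,\Law(X_t),u_t,v_t)\,\d t+\gamma^{\top}\zeta_T+g(X_T,\Law(X_T))\right].
\end{equation}
The optimal control will be unique. For $\xi,\xi'\in\Cc_0$, let a bar denote the difference between the two optimal solutions, and set
\begin{align*}
D(\xi,\xi')^2&:=\E\left[|\bar X_T|^2+\int_0^T\big(|\bar X_t|^2+|\bar u_t|^2+|\bar v_t|^2\big)\d t+|G\bar\zeta_T|^2\right],\\
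\Sc(\xi,\xi')&:=V(\xi)+V(\xi')-2V\big(\tfrac12(\xi+\xi')\big).
\end{align*}
Thus $D^2$ collects the state and control terms in the estimate of \cite[Theorem 5.5]{BWY}. It also bounds the terms in the adjoint processes $Y=-\nabla_uf$ and $Z=-\nabla_vf$. Its definition does not require a multiplier for the constraint.

\subsection{Standing assumptions}

\begin{ass}\label{ass1}
\begin{itemize}
\item[\rm(A1)] $G$ is injective and $\gamma\in[0,\infty)^q$.
\item[\rm(A2)] The lifts $\mathbf f(X,u,v):=\E[f(X,\Law(X),u,v)]$ and $\mathbf g(X):=\E[g(X,\Law(X))]$ are strongly convex on $L^2$ and have Lipschitz Fr\'echet gradients.
\end{itemize}
\end{ass}

\begin{ass}\label{ass2}
\begin{itemize}
\item[\rm(B1)] $n=r=q=1$, $G=1$, $\gamma>0$, and $\Cc=\{X:|X-\kappa\E[X]|\le1\}$ with $\kappa\neq1$.
\item[\rm(B2)] With $m$ the mean of $\mu$, we have $f(x,\mu,u,v)=\frac12u^2+f_0(x,m,v)$ and $g(x,\mu)=g_0(x,m)$. The functions $f_0:\R^3\to\R$ and $g_0:\R^2\to\R$ are strongly convex with Lipschitz gradients.
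\end{itemize}
\end{ass}

Assumption~\ref{ass2} implies Assumption~\ref{ass1} and makes $\Cc_0$ bounded. The constraint in (B1) is the interbank corridor of \cite{BWY}, and $\kappa=1$ is excluded there too, by condition (C1'). Unlike the interbank example, our model has controlled drift and volatility. This is what gives the strong monotonicity in $(x,y,z)$ required by condition (C3) of their stability theorem.

\begin{remark}\label{rem:lip}
The classical deterministic boundary effect already contradicts \cite[Theorem 5.5]{BWY}. Take the single constraint $X\ge0$, $G=\gamma=1$, $f=\frac12((x+1)^2+u^2+v^2)$ and $g=\frac12x^2$. These data satisfy the hypotheses of that theorem. For $0\le s<T$, its FBSDE is solved by
\[
X_t=\cosh((s-t)^+)-1,\quad Y_t=-u_t=\sinh((s-t)^+),\quad v=Z=\zeta=0,\quad \eta_t=\one_{\{t>s\}},
\]
where $\eta$ is the multiplier. Comparing a small $s$ with $s=0$ gives $\|\xi-\xi'\|\asymp s^2$, $D\asymp s^{3/2}$ and $\|\bar\eta\|_{\Lb^2}=s^{1/2}$.
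\end{remark}

\section{Square-Root Stability and Its Optimality}\label{sec:half}

\subsection{The general estimate}

Assumption~\ref{ass1} is in force in this subsection.

\begin{lemma}\label{lem:exist}
Each $\xi\in\Cc_0$ has a unique optimal control. The $\Lb^2$ norms of $X,u,v,\zeta$ and the $L^2$ norms of $X_T,\zeta_T$ are at most $C(1+\|\xi\|)$. Moreover,
\begin{equation}\label{eq:DS}
D(\xi,\xi')^2\le C\big(\Sc(\xi,\xi')+\|\xi-\xi'\|^2\big).
\end{equation}
\end{lemma}

\begin{proof}
The zero control is admissible. The cost is coercive in $(X,u,v,X_T)$, and these variables determine and bound $(\zeta,\zeta_T)$ by \eqref{eq:state} and (A1). The pairs $(\zeta,\zeta_T)$ with $\zeta\in\mathcal A$ form a closed convex subset of $\Lb^2\times L^2$, as one sees by taking the right-continuous version of an a.e.\ limit. The constraint is closed and convex as well. Weak lower semicontinuity and strong convexity give existence, uniqueness and the bounds.

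The average of the optimal controls for $\xi$ and $\xi'$ is admissible for $\frac12(\xi+\xi')$. Strong convexity therefore bounds every term of $D^2$ except the last by $C\Sc$. The last term is bounded through \eqref{eq:state}.
\end{proof}

\begin{lemma}\label{lem:lip}
$V$ is Lipschitz on bounded subsets of $\Cc_0$.
\end{lemma}

\begin{proof}
Here constants may depend on the bounded set. Since $V$ is bounded there, we may assume $0<\tau:=\|\xi-\xi'\|\le T/2$. Let $(X,u,v,\zeta)$ be optimal for $\xi$, and put $s=T-\tau$.

Starting from $\xi'$, use the drift $(\xi-\xi')/\tau$ and no other control on $[0,\tau)$. This path stays in $\Cc$, costs at most $C\tau$ and ends at $\xi$. Then run a copy of the optimal control on $[0,s]$, driven by $W_{\tau+\cdot}-W_\tau$. At time $T$, add to the singular control the copy of $\E[\zeta_T-\zeta_s|\F_s]$. The result is admissible. With $\hat X:=X_s+G\E[\zeta_T-\zeta_s|\F_s]$, we get
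\[
V(\xi')-V(\xi)\le C\tau+\mathbf g(\hat X)-\mathbf g(X_T)-\int_s^T\mathbf f(X_t,u_t,v_t)\,\d t .
\]
The gradient of a continuously differentiable law-invariant function at $\hat X$ is $\sigma(\hat X)$-measurable \cite[Proposition 5.25]{CD18}. Also $\E[X_T-\hat X|\F_s]=\E[\int_s^Tu_t\d t|\F_s]$. By convexity, $\mathbf g(\hat X)-\mathbf g(X_T)\le C\int_s^T\|u_t\|\d t$. Since $\mathbf f(X_t,u_t,v_t)\ge c\|u_t\|^2-C$, it follows that $V(\xi')-V(\xi)\le C\tau$.
\end{proof}

The two lemmas give the following bound.

\begin{theorem}\label{thm:half}
Let Assumption~\ref{ass1} hold. For every bounded subset of $\Cc_0$ there is a constant $C$ such that $D(\xi,\xi')\le C\|\xi-\xi'\|^{1/2}$ for all $\xi,\xi'$ in that subset.
\end{theorem}

\subsection{A blocked jump}

If $\kappa\notin[0,1]$, a small perturbation of the initial state can make an optimal initial jump infeasible.

\begin{theorem}\label{thm:halfsharp}
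Let $T>0$, and let $\kappa<0$ or $\kappa>1$. There are quadratic data satisfying Assumption~\ref{ass2} such that, for every small $\eps>0$, some two-valued $\xi,\xi'\in\Cc_0$ satisfy $\|\xi-\xi'\|=\eps$ and $D(\xi,\xi')\ge c\,\eps^{1/2}$.
\end{theorem}

\begin{proof}
Let $x_0=1/|1-\kappa|$, $g_0=\frac12(x-m)^2+\frac12(m-x_0)^2$ and $f_0=g_0+\frac12v^2$. Then $\mathbf g(X)=\frac12\|X-x_0\|^2$. The constant $x_0$ lies on the upper wall if $\kappa<0$ and on the lower wall if $\kappa>1$.

Split $\Omega$ into $\Gamma_1,\Gamma_2\in\F_0$ with probabilities $p_1,p_2$, and write $a_i=\E[X-x_0|\Gamma_i]$. If $\kappa<0$, average the upper constraint over $\Gamma_2$. If $\kappa>1$, average the lower constraint over $\Gamma_1$. In both cases every $X\in\Cc$ satisfies
\begin{equation}\label{eq:block}
a_2+sa_1\le0,\qquad\text{where } s=\frac{|\kappa|p_1}{1+|\kappa|p_2}\ \text{ if }\kappa<0,\qquad s=\frac{\kappa p_1-1}{\kappa p_2}\ \text{ if }\kappa>1.
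\end{equation}
We let $p_2\downarrow0$ in the first case and $p_1\downarrow1/\kappa$ in the second. Then $s$ is positive and bounded, $p_1\ge c$, and $s\sqrt{p_2}\to0$.

Define $\xi,\xi',\xi''$ by their values on $(\Gamma_1,\Gamma_2)$:
\[
\xi-x_0=(-2\gamma,s\gamma),\qquad \xi'-x_0=(-2\gamma,2s\gamma),\qquad \xi''-x_0=(-\gamma,s\gamma).
\]
Each satisfies \eqref{eq:block} and $a_1<a_2$, so it respects the wall through $x_0$. It respects the other wall if $\gamma$ is fixed small enough. The distance $\eps=\|\xi-\xi'\|=s\gamma\sqrt{p_2}$ takes all small positive values.

From $\xi$, jump to $\xi''$ at time $0$ and then follow $X_t=x_0+e^{-t}(\xi''-x_0)$ with $v=0$. This is admissible by convexity of $\Cc$. Put $Y=X-x_0=-u$. By convexity and integration by parts, the cost of any other control, with singular part $\zeta^\circ$, exceeds this one by at least $\E\int_{[0,T]}(Y_t+\gamma)\,\d(\zeta^\circ_t-\zeta_t)$. That quantity is nonnegative, because $Y\ge-\gamma$ and $Y_0=-\gamma$ on $\Gamma_1$. So the control is optimal.

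Now let $a_i(t)$ refer to the optimal state from $\xi'$. Its drift has norm at most $D+C\sqrt t$ in $L^2([0,t]\times\Omega)$. Hence $a_2(t)\ge2s\gamma-\sqrt{t/p_2}\,(D+C\sqrt t)$, and \eqref{eq:block} gives
\[
a_1(t)\le-2\gamma+\gamma\eps^{-1}\sqrt t\,(D+C\sqrt t).
\]
Let $\tau=\eps/(2+2C)$. If $D^2\le\tau$, then $a_1\le-\frac32\gamma$ on $[0,\tau]$. The optimal state from $\xi$ has $X-x_0\ge-\gamma$, so $D^2\ge p_1\gamma^2\tau/4$. In either case $D^2\ge c\eps$.
\end{proof}

\section{Stability in the Corridor for $0\le\kappa<1$}\label{sec:upper}

Throughout this section Assumption~\ref{ass2} holds with $0\le\kappa<1$. We set $R:=1/(1-\kappa)$ and $\lambda:=\kappa(2-\kappa)\in[0,1)$. Every element of $\Cc$ is bounded by $R$.

\subsection{The penalized FBSDE}

Fix $\xi\in\Cc_0$ with finitely many values, and fix $N\ge1$ and $N'\ge N^2$. Write $m(t)=\E[X_t]$ and $\phi_t=X_t-\kappa m(t)$. We drop the constraint, require $\zeta_t=\int_0^t\theta_s\d s$ with $0\le\theta\in\Lb^2$, and minimize
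\[
J+\E\int_0^T\Big(\frac{\theta_t^2}{2N'}+\frac N2\dist(\phi_t,[-1,1])^2\Big)\d t.
\]
Denote the value by $V_{N,N'}(\xi)$. This strongly convex problem has a minimizer in the filtration of $(\xi,W)$. The first-order conditions are $u=-Y$ and
\begin{equation}\label{eq:FBSDE}
\begin{cases}
\d X_t=(-Y_t+\theta_t)\,\d t+v_t\,\d W_t,& X_0=\xi,\\
\d Y_t=(-F_t+\eta_t-\kappa\E[\eta_t])\,\d t+Z_t\,\d W_t,& Y_T=\pa_xg_0+\E[\pa_mg_0],\\
\theta_t=N'(Y_t+\gamma)^-,& \eta_t=N(\phi_t+1)^--N(\phi_t-1)^+,\\
F_t=\pa_xf_0+\E[\pa_mf_0],& Z_t=-\pa_vf_0 .
\end{cases}
\end{equation}
Here $f_0$ is evaluated at $(X_t,m(t),v_t)$ and $g_0$ at $(X_T,m(T))$. By convexity and It\^o's formula these conditions are sufficient for optimality in the full filtration. The same computation gives
\begin{equation}\label{eq:subgrad}
V_{N,N'}(\xi')\ge V_{N,N'}(\xi)+\E[Y_0(\xi'-\xi)]\qquad\text{for all }\xi'\in\Cc_0 .
\end{equation}
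Comparison with the zero control yields
\begin{equation}\label{eq:energy}
\E\int_0^T\Big(X_t^2+Y_t^2+v_t^2+\frac{\theta_t^2}{N'}+\frac{\eta_t^2}{N}\Big)\d t\le C .
\end{equation}
The next four lemmas are proved in the Appendix.

\begin{lemma}\label{lem:conv}
$\lim_{N\to\infty}\lim_{N'\to\infty}V_{N,N'}(\xi)=V(\xi)$.
\end{lemma}

Let $K_t=\int_0^t\eta_s\d s$ be the cumulative multiplier. It increases only below the lower wall and decreases only above the upper wall. For a value $x$ of $\xi$, let $\Pb^x$ and $\E^x$ denote conditioning on $\{\xi=x\}$, and define the deterministic functions
\[
(m^x,\varphi^x,y^x,k^x,e^x)(t):=\E^x[(X_t,\phi_t,Y_t,K_t,\zeta_t)].
\]
The same letters without a superscript denote unconditional means. The superscripts $L$ and $H$ stand for the lowest and the highest value of $\xi$. Finally, put
\[
\Theta_t:=\Big(\int_0^\cdot v\,\d W\Big)^*_t+\Big(\int_0^\cdot Z\,\d W\Big)^*_t+\int_0^t|F_s|\,\d s .
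\]

\begin{lemma}\label{lem:order}
\begin{itemize}
\item[\rm(i)] $y^x(t)$ is nondecreasing in $x$, while $\dot k^x(t)$ and $\dot e^x(t)$ are nonincreasing in $x$.
\item[\rm(ii)] $|v_t|+|Z_t|+|F_t|\le C(1+|X_t|+\E|X_t|)$, $\d t\otimes\d\Pb$-a.e.
\item[\rm(iii)] There is $C_0$, depending only on $T$, such that $\Pb^x$-a.s., for all $t$,
\[
|X_t-m^x(t)|+|Y_t-y^x(t)|+|K_t-k^x(t)|+|\zeta_t-e^x(t)|\le C_0(\Theta_t+\E^x[\Theta_t]).
\]
\end{itemize}
\end{lemma}

Constants in this section never depend on $\xi$, $x$, $N$, $N'$ or the time scale $\tau$ introduced below, except those written $C_\xi$. The threshold in ``$\tau$ small'' depends only on the model. The threshold in ``$N$ large'' may depend also on $\xi$ and $\tau$, but not on $N'\ge N^2$.

\begin{lemma}\label{lem:apriori}
As $N\to\infty$, uniformly in $N'\ge N^2$,
\begin{equation}\label{eq:feas}
\sup_{t\le T}(y^x(t)+\gamma)^-\to0,\qquad\int_0^T\dist(\varphi^x(t),[-1,1])^2\,\d t\to0 .
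\end{equation}
For $N$ large and $t\le T/2$, we have $|m^x(t)|\le R+1$, $\E^x[\Theta_t^2]\le Ct$ and $\E^x[X_t^2+\zeta_t^2]\le C$.
\end{lemma}

\begin{lemma}\label{lem:rare}
There is a constant $\Lambda\ge1$ with the following property. For $\tau$ small and $N$ large, set
\[
\rho=\rho(\tau):=\Lambda\sqrt{\tau|\log\tau|},\qquad\vartheta:=\inf\{t:\Theta_t\ge\rho/(2C_0)\}.
\]
Under $\Pb^x$, the processes $\phi,Y,K$ stay within $\rho$ of $\varphi^x,y^x,k^x$ on $[0,3\tau\wedge\vartheta]$. Moreover, for all $t\le3\tau$ and all stopping times $S\le3\tau$,
\begin{equation}\label{eq:rare}
\Pb^x(\vartheta\le t)\le\tau^4t^2,\qquad \Pb^x(\vartheta\le S)\le\tau\,\E^x[S].
\end{equation}
\end{lemma}

The factor $\E^x[S]$ in \eqref{eq:rare} is essential, because we will stop at times whose expectation has no known lower bound.

\subsection{The multiplier on a short window}

From now on $\tau$ is small and $N$ is large. Put $b^x:=\kappa y-y^x$. We have
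\begin{equation}\label{eq:phi}
\d\phi_t=(\kappa y(t)-Y_t)\,\d t+v_t\,\d W_t+\d\zeta_t-\kappa\,\d e(t),
\end{equation}
and the drift $\kappa y-Y$ is within $\rho$ of $b^x$ on $[0,3\tau\wedge\vartheta]$.

Lemmas~\ref{lem:order} and \ref{lem:apriori} give $\E^x|F_t|\le C$ for a.e.\ $t\le T/2$. So $\dot y^x=\dot k^x-\kappa\dot k+O(1)$ and $\dot b^x=-\dot k^x+\lambda\dot k+O(1)$. Together with \eqref{eq:feas} and Lemma~\ref{lem:order}(i), this shows that for $0\le s\le t\le3\tau$,
\begin{equation}\label{eq:rel}
\begin{gathered}
\big|[y^x-k^x+\kappa k]_s^t\big|\le\rho,\qquad\big|[b^x+k^x-\lambda k]_s^t\big|\le\rho,\\
y^x(t)\ge-\gamma-\rho,\qquad [k^H]_s^t\le[k]_s^t\le[k^L]_s^t .
\end{gathered}
\end{equation}
Next, $\dot\varphi^L=b^L+\dot e^L-\kappa\dot e$ and $\dot e^L\ge\dot e\ge0$. Also $|b^L|\le C(1+|y|)$, because $-\gamma-\rho\le y^L\le y$. By \eqref{eq:energy},
\begin{equation}\label{eq:low}
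\dot\varphi^L\ge b^L,\qquad\int_0^{3\tau}|b^L|\,\d t\le C\sqrt\tau\le\rho .
\end{equation}
In particular $\varphi^L$ cannot fall by more than $\rho$ within $[0,3\tau]$. We use two more facts about intervals $[s,t]\subset[0,3\tau]$.

\begin{itemize}
\item[(F1)] If $[k^x]_s^t\ge3\rho$, then $K_t>K_s$ on $\{\vartheta>t\}$, $\Pb^x$-a.s. Each such path has $\phi\le-1$ at some time in $[s,t]$. Since $\Pb^x(\vartheta>t)>0$, we also have $\varphi^x\le-1+\rho$ at some time in $[s,t]$. Likewise, $[k^x]_s^t\le-3\rho$ forces $\phi\ge1$ at some time on each such path, and $\varphi^x\ge1-\rho$ at some time.
\item[(F2)] By \eqref{eq:rare} and the Cauchy--Schwarz inequality, $\E^L[\zeta_t;\vartheta\le t]\le\tau t$. Call $[s,t]$ \emph{quiet} if $y^L>-\gamma+\rho$ on it. In that case $\theta=0$ on $[s,t]\cap[0,\vartheta]$ under every $\Pb^x$, and hence $[e]_s^t\le[e^L]_s^t\le3\tau^2$.
\end{itemize}

We first show that an agent cannot touch a wall and then keep drifting outward.

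\begin{lemma}\label{lem:out}
Let $0\le s\le t\le\tau$. Neither of the following can occur:
\begin{itemize}
\item[\rm(a)] $[k^L]_s^t\ge3\rho$, $b^L\le-2\rho$ on $[s,3\tau]$, and $[s,3\tau]$ is quiet;
\item[\rm(b)] $[k^H]_s^t\le-3\rho$, $b^H\ge2\rho$ on $[s,3\tau]$, and either $[s,3\tau]$ is quiet or $\kappa=0$.
\end{itemize}
\end{lemma}

\begin{proof}
Assume (a), work under $\Pb^L$, and let $S=\inf\{r\ge s:\phi_r\le-1\}\wedge t$. For $r\in[2\tau,3\tau]$, the variable $\Xi=\phi_r-\int_S^rv\,\d W$ has mean $\varphi^L(r)$ and second moment at most $C$. On $\{\vartheta>3\tau\}$, (F1), (F2) and \eqref{eq:phi} give $\Xi\le-1-\rho\tau$. By \eqref{eq:rare},
\[
\varphi^L(r)\le-1-\rho\tau+C\tau^2\le-1-\rho\tau/2\qquad\text{for all }r\in[2\tau,3\tau].
\]
This contradicts \eqref{eq:feas} for $N$ large.

Under (b), use $\Pb^H$ and the first time after $s$ at which $\phi\ge1$. In \eqref{eq:phi} we have $\d\zeta\ge0$ and $\kappa[e]_s^{3\tau}\le3\tau^2$. The same argument gives $\varphi^H\ge1+\rho\tau/2$ on $[2\tau,3\tau]$, again a contradiction.
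\end{proof}

The next two lemmas use a complementary fact: an agent with inward drift cannot reach the wall on all typical paths. This is a probabilistic analogue of the nondegeneracy argument for the obstacle problem \cite{Caf}.

\begin{lemma}\label{lem:lowerwall}
There is a constant $A$ such that $[k^L]_s^t\le A\rho$ for all $0\le s\le t\le3\tau$.
\end{lemma}

\begin{proof}
Let $B=6+5/(1-\lambda)$. It suffices to prove the bound $4B\rho$ on $[0,\tau]$, since we may then replace $\tau$ by $3\tau$ and use $\rho(3\tau)\le2\rho(\tau)$. If that bound fails, there are $0\le t_0<\dots<t_4\le\tau$ with $[k^L]_{t_{j-1}}^{t_j}=B\rho$ for $j=1,\dots,4$.

\emph{Step 1: the singular control is switched off.} By (F1) on $[t_3,t_4]$ and \eqref{eq:low}, we have $\varphi^L\le-1+2\rho$ on $[0,t_3]$. Let $t'=\inf\{r:\varphi^L(r)\ge0\}\wedge3\tau$, so $t'>t_3$. By (F1), all increments of $k^L$ within $[0,t']$ exceed $-3\rho$. For $r\in[t_1,t']$, \eqref{eq:rel} gives
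\[
y^L(r)\ge y^L(t_0)+(1-\kappa)[k^L]_{t_0}^r-\rho\ge-\gamma-2\rho+(1-\kappa)(B-3)\rho>-\gamma+\rho .
\]
So $[t_1,t']$ is quiet. By (F2) and \eqref{eq:low}, $\varphi^L(t')\le\varphi^L(t_1)+\rho+3\tau^2<0$. Therefore $t'=3\tau$.

\emph{Step 2: the drift points inward.} For $r\le t_2$ and $t_3\le r'\le3\tau$, we have $[k^L]_r^{r'}\ge(B-6)\rho$. By \eqref{eq:rel},
\[
[b^L]_r^{r'}\le-(1-\lambda)[k^L]_r^{r'}+\rho\le-4\rho .
\]
If $b^L(r)<2\rho$ for some $r\le t_2$, then $b^L\le-2\rho$ on $[t_3,3\tau]$. Lemma~\ref{lem:out}(a) with $[s,t]=[t_3,t_4]$ excludes this. Thus $b^L\ge2\rho$ on $[0,t_2]$.

\emph{Step 3: optional stopping.} Under $\Pb^L$, let $S=\inf\{r\ge t_1:\phi_r\le-1\}\wedge\vartheta$. By (F1), $0<S\le t_2$. We have $|\phi_S|\le C$, and $\phi_S\le-1$ on $\{S<\vartheta\}$. Using \eqref{eq:rare}, \eqref{eq:phi} and $\phi_0\ge-1$, we obtain
\begin{equation}\label{eq:os}
C\tau\,\E^L[S]\ge\E^L[\phi_S+1]\ge\rho\,\E^L[S]+\E^L[\zeta_S]-\kappa\,\E^L[e(S)].
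\end{equation}
Since $[t_1,3\tau]$ is quiet, $\zeta_{r\wedge\vartheta}\le\zeta_{t_1\wedge\vartheta}\le\zeta_S$ for every $r\le3\tau$. So (F2) gives $e(r)\le e^L(r)\le\E^L[\zeta_S]+\tau r$. Evaluating at $r=S$ yields $\E^L[e(S)]\le\E^L[\zeta_S]+\tau\E^L[S]$. Now \eqref{eq:os} implies $\rho\le C\tau$, which is false for $\tau$ small.
\end{proof}

By Lemma~\ref{lem:order}(i), the bound $A\rho$ also holds for the increments of $k$ and of every $k^x$.

\begin{lemma}\label{lem:upperwall}
If $k^H(t)\le-3\rho$ for some $t\le\tau$, then
\[
b^H(r)\ge-(1-\lambda)k^H(r)-(A+7)\rho\qquad\text{for all }r\le3\tau .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:rel}, it is enough to show $b^H(0)\ge-(A+6)\rho$. Suppose not, and let $t_1$ be the first time at which $k^H=-3\rho$. On $[0,t_1]$,
\[
b^H\le b^H(0)-k^H+\lambda k+\rho\le-2\rho,\qquad y^H=\kappa y-b^H\ge-\kappa(\gamma+\rho)+2\rho>-\gamma+\rho .
\]
Hence $\theta=0$ on $[0,t_1\wedge\vartheta]$ under $\Pb^H$. Let $S=\inf\{r:K_r\le-\rho\}\wedge\vartheta$. Then $0<S\le t_1$. On $\{S<\vartheta\}$ we have $\phi_S\ge1$, since otherwise $K$ would be nondecreasing near $S$. By \eqref{eq:rare}, \eqref{eq:phi} and $\phi_0\le1$,
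\[
C\tau\,\E^H[S]\ge\E^H[1-\phi_S]\ge\rho\,\E^H[S].
\]
This is impossible for $\tau$ small.
\end{proof}

We can now bound the multiplier in the mean. Write $k^\xi(t)=\E[K_t|\xi]$.

\begin{lemma}\label{lem:mult}
For $\tau$ small, $N$ large and $t\le\tau$, we have $\E|k^\xi(t)|\le C\rho$ and $\|k^\xi(t)\|^2\le C\rho$. If $\kappa=0$, then $|k^\xi(t)|\le C\rho$ a.s.
\end{lemma}

\begin{proof}
We have $b^H\le-(1-\kappa)y^H\le\gamma+\rho$. Lemmas~\ref{lem:lowerwall} and \ref{lem:upperwall} therefore give
\begin{equation}\label{eq:kbounds}
-C\le k^H\le k^\xi\le A\rho\qquad\text{on }[0,\tau].
\end{equation}
Let $h=k$ if $\kappa>0$, and $h=k^H$ if $\kappa=0$. We claim that $h>-2B\rho$ on $[0,\tau]$ for a large constant $B$. The lemma follows from this claim and \eqref{eq:kbounds}, because $\E|k^\xi|=2\E[(k^\xi)^+]-k$.

Suppose that $h$ first reaches $-B\rho$ at $t_1$ and $-2B\rho$ at $t_2\le\tau$. Then $[k^H]_{t_1}^{t_2}\le-B\rho$. By Lemma~\ref{lem:lowerwall},
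\[
k^H\le h\le-(B-A)\rho\qquad\text{on }[t_1,3\tau].
\]
If $B$ is large, Lemma~\ref{lem:upperwall} gives $b^H\ge2\rho$ on $[t_1,3\tau]$. For $\kappa=0$ this contradicts Lemma~\ref{lem:out}(b).

For $\kappa>0$, the same lemma shows that $[t_1,3\tau]$ is not quiet. Choose $s\in[t_1,3\tau]$ with $y^L(s)\le-\gamma+\rho$. By \eqref{eq:rel}, for $B$ large,
\[
k^L(s)\le[y^L]_0^s+\kappa k(s)+\rho\le3\rho-\kappa(B-A)\rho\le-3\rho .
\]
So even the lowest agent has met the upper wall. By (F1) and \eqref{eq:low}, $\varphi^L(s)\ge1-2\rho$.

To exclude this, we apply the preceding lemmas on a window of fixed length. Put $c_1=(1-\lambda)\gamma/8$. Fix a small $\tau_0$, depending only on the model, such that $\rho_0=\rho(\tau_0)$ satisfies $(A+7)\rho_0\le c_1$. We may assume $\tau$ is much smaller than $\tau_0$. Let $r\in[s,\tau_0]$.
\begin{itemize}
\item If $k(r)\le-\gamma/4$, then $k^H(r)\le-\gamma/4\le-3\rho_0$. Lemma~\ref{lem:upperwall} at scale $\tau_0$ gives $b^L(r)\ge b^H(r)\ge c_1$.
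\item If $k(r)>-\gamma/4$, then $[k]_s^r>-\gamma/4$, since $k(s)\le0$. By \eqref{eq:rel} and Lemma~\ref{lem:lowerwall} at scale $\tau_0$,
\[
y^L(r)\le y^L(s)+A\rho_0+\gamma/4+\rho_0\le-\gamma/2 .
\]
Hence $b^L(r)\ge-(1-\kappa)y^L(r)\ge c_1$.
\end{itemize}
Thus $\dot\varphi^L\ge c_1$ on $[s,\tau_0]$. For $\tau$ small, it follows that $\varphi^L\ge1+c_1\tau_0/4$ on $[\tau_0/2,\tau_0]$. This contradicts \eqref{eq:feas} and proves the claim.
\end{proof}

\subsection{The stability estimate}

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{ass2} hold, and let $\xi,\xi'\in\Cc_0$ with $\eps=\|\xi-\xi'\|\in(0,\frac12]$. If $0<\kappa<1$, then
\[
\Sc(\xi,\xi')\le C\eps^{6/5}|\log\eps|^{1/5},\qquad D(\xi,\xi')\le C\eps^{3/5}|\log\eps|^{1/10}.
\]
If $\kappa=0$, then $D(\xi,\xi')\le C\eps^{2/3}|\log\eps|^{1/6}$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:lip} and Theorem~\ref{thm:half}, we may assume $\eps$ is small. First let $\xi,\xi'$ take finitely many values. Let bars denote differences between their solutions of \eqref{eq:FBSDE}, and put $Q=\E[\bar\xi\,\bar Y_0]$. It\^o's formula gives
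\[
Q=\E[\bar X_T\bar Y_T]+\E\int_0^T\big(\bar Y_t^2+(\bar X_t\bar F_t-\bar v_t\bar Z_t)-\bar Y_t\bar\theta_t-\bar\phi_t\bar\eta_t\big)\d t\ge\int_0^T\|\bar Y_t\|^2\d t .
\]
The inequality holds because $f_0$ and $g_0$ are convex, $\theta$ is nonincreasing in $Y$, and $\eta$ is nonincreasing in $\phi$.

Let $\omega=\sqrt\rho$ if $\kappa>0$, and $\omega=\rho$ if $\kappa=0$. By \eqref{eq:rel} and Lemma~\ref{lem:mult}, both solutions satisfy $\|\E[Y_t|\F_0]-Y_0\|\le C\omega$ for $t\le\tau$. Averaging over $t\in[0,\tau]$ gives $\|\bar Y_0\|\le\sqrt{Q/\tau}+C\omega$. Since $Q\le\eps\|\bar Y_0\|$, we get $Q\le\eps^2/\tau+C\eps\omega$.

By \eqref{eq:subgrad}, the analogue of $\Sc(\xi,\xi')$ for $V_{N,N'}$ is at most $Q/2$. Lemma~\ref{lem:conv} now yields
\begin{equation}\label{eq:Sbound}
\Sc(\xi,\xi')\le\eps^2/\tau+C\eps\omega\qquad\text{for all small }\tau .
\end{equation}
Conditional expectations on finite sub-$\sigma$-fields of $\F_0$ preserve $\Cc_0$. By Lemma~\ref{lem:lip}, \eqref{eq:Sbound} therefore extends to all $\xi,\xi'\in\Cc_0$. Choose $\tau=\eps^{4/5}|\log\eps|^{-1/5}$ if $\kappa>0$, and $\tau=\eps^{2/3}|\log\eps|^{-1/3}$ if $\kappa=0$. Then \eqref{eq:Sbound} and \eqref{eq:DS} give the result.
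\end{proof}

\section{Optimality of the Modulus for $0<\kappa<1$}\label{sec:lower}

Fix $\kappa\in(0,1)$ and $R=1/(1-\kappa)$. After translating the state by $R$, the corridor becomes
\[
0\le z_t\le2,\qquad z_t:=X_t-\kappa\E[X_t].
\]
Conversely, $X_t=z_t+\kappa R\,\E[z_t]$. We write $e(t)=\E[\zeta_t]$.

Let $\varsigma:\R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,\frac12]$ and to $0$ on $[1,\infty)$. Put $\sigma=\sigma_0\varsigma$. Let $\chi\in C_c^\infty(\R)$ satisfy $\chi(v)=v$ on $[-1,1]$ and $|v-\chi(v)|\le|v|$ everywhere. Define
\begin{equation}\label{eq:data}
\begin{aligned}
\gamma&=3R,\qquad g_0(x,m)=\tfrac12(x-m)^2+\tfrac12(1-\kappa)m^2-\gamma x,\\
f_0(x,m,v)&=\tfrac12(x-m)^2+\tfrac12((1-\kappa)m-\gamma)^2+\tfrac12v^2-2\chi(v)\sigma(x)+\sigma(x)^2 .
\end{aligned}
\end{equation}
The Hessian of the last two terms is $O(\sigma_0)$. We fix $\sigma_0\in(0,\frac1{16}]$ so small that Assumption~\ref{ass2} holds.

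For a control, put $w=u+z-\gamma$ and $\Ec=J-\E[g_0(\xi,\E[\xi])]$. The state equation gives
\begin{equation}\label{eq:z}
\d z_t=(3+\kappa\E[z_t]-z_t)\,\d t+(w_t-\kappa\E[w_t])\,\d t+v_t\,\d W_t+\d\zeta_t-\kappa\,\d e(t).
\end{equation}
For a c\`adl\`ag function $a$, write $\tilde a_t=\frac12(a_{t-}+a_t)$. The data \eqref{eq:data} are designed so that $\Ec$ is a sum of nonnegative terms.

\begin{lemma}\label{lem:square}
Let $h(x,v)=(v-\sigma(x))^2+2\sigma(x)(v-\chi(v))$. Every admissible control satisfies, for each $\tau<T$,
\begin{align}
\Ec&=\E\int_0^T\big(\tfrac12w_t^2+h(X_t,v_t)\big)\d t+\E\int_{[0,T]}\tilde z_t\,\d\zeta_t\label{eq:excess}\\
&\ge\frac12\E\int_0^T\big(w_t^2+(v_t-\sigma(X_t))^2\big)\d t+\E\int_{[0,\tau]}\tilde z_t\,\d\zeta_t\ge0 .\label{eq:excess2}
\end{align}
\end{lemma}

\begin{proof}
With $m=\E[X]$, we have $\E[g_0]=\frac12(\E[X^2]-\kappa m^2)-\gamma m$ and $\E[f_0]=\E[\frac12(z-\gamma)^2+h-\frac12v^2]$. By It\^o's formula, the increment of $\E[g_0]$ from $0-$ to $T$ is
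\[
\E\int_0^T\big((z_t-\gamma)u_t+\tfrac12v_t^2\big)\d t+\E\int_{[0,T]}(\tilde z_t-\gamma)\,\d\zeta_t .
\]
Adding the running and singular costs gives \eqref{eq:excess}.

If $|v|\ge1$, then $2\sigma|v-\chi(v)|\le|v|/8\le\frac12(v-\sigma)^2$. Hence $h\ge\frac12(v-\sigma)^2$ for all $v$. Also $\tilde z\ge0$ on $[0,T)$. A jump $\Delta$ of $\zeta$ at $T$ contributes $\E[z_{T-}\Delta]+\frac12(\E[\Delta^2]-\kappa\E[\Delta]^2)\ge0$. This proves \eqref{eq:excess2}.
\end{proof}

For $0<\delta<T$ and $c_0\in(0,1]$, let
\[
\ell=\tfrac12\sigma_0\sqrt{\delta|\log\delta|},\qquad p=c_0\ell,
\]
and choose $\Gamma\in\F_0$ with $\Pb(\Gamma)=p$. Define $\xi$ and $\xi'$ through their $z$-coordinates:
\[
z_{0-}=\ell\,\one_{\Gamma^c}+(2-4\delta)\one_\Gamma,\qquad z'_{0-}=\ell\,\one_{\Gamma^c}+2\,\one_\Gamma .
\]
Then $\xi'-\xi=4\delta(\one_\Gamma+\kappa Rp)$.

\begin{lemma}\label{lem:ref}
There are $T>0$ and $C_1$ such that the following holds for all $\delta<T$ and $c_0\le1$. The optimal control from $\xi$ has $\Ec=0$, and the optimal control from $\xi'$ has $\Ec\le C_1p\delta$.
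\end{lemma}

\begin{proof}
Throughout, $T$ is small in terms of $\kappa$ and $\sigma$.

\emph{Step 1: a reflected equation.} For a continuous adapted $X$ with $X_0=\xi$, set
\[
U_t=\xi+\int_0^t(\gamma-z_s)\,\d s+M_t,\quad M_t=\int_0^t\sigma(X_s)\,\d W_s,\quad\zeta_t=\sup_{s\le t}(\kappa\E[X_s]-U_s)^+ .
\]
The map $X\mapsto U+\zeta$ has Lipschitz constant $\kappa+C\sqrt T<1$ for the norm $\|X^*_T\|$. Its fixed point satisfies $\|X_T^*\|\le C$, $z\ge0$ and $\int z\,\d\zeta=0$. The control $(\gamma-z,\sigma(X),\zeta)$ makes the right side of \eqref{eq:excess} vanish. It remains to check that $z\le2$.

The formula for $\zeta$ gives $e(t)\le\kappa e(t)+C\sqrt t$, so $e(t)\le C\sqrt t$. Hence $0\le\E[X_t]\le R(\ell+2p)+C\sqrt T\le\frac18$. It follows that $z\le X\le z+\frac18$ and that the drift in \eqref{eq:z} is at most $4$. While $z>1$, both $\sigma(X)$ and $\d\zeta$ vanish. Therefore $z\le1+4T\le2$ on $\Gamma^c$.

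On $\Gamma$, until $z$ reaches $1$, we have $z\le3$ and the drift lies in $[0,4]$. Thus
\begin{equation}\label{eq:minority}
2-4\delta-e(t)\le z_t\le2-4\delta+4t-\kappa e(t).
\end{equation}
The left side exceeds $1$. So on $\Gamma$, \eqref{eq:minority} holds for all $t\le T$ and $\zeta=0$.

\emph{Step 2: the corridor rises fast enough.} By \eqref{eq:minority}, it suffices to show $\kappa e(t)\ge4t$ for $t\in[\delta,T]$. On $\Gamma^c$, equation \eqref{eq:z} gives
\[
z_t\le\ell+4t+2M_t^*,\qquad\zeta_t\ge-M_t-\ell-4t .
\]
For the first inequality, integrate from the last zero of $z$, or from time $0$ if there is none. The second follows from $z_t\ge0$.

We may assume $\ell+4T\le\frac18$. On $\Gamma^c\cap\{\sigma_0W_t^*<\frac18\}$, the first inequality shows that $X$ does not reach $\frac12$ by time $t$, so $M_t=\sigma_0W_t$. For $t\in[\delta,T]$ we also have $\ell+4t+\sigma_0\sqrt t\le\sigma_0\sqrt{t|\log t|/2}$. Consequently, with $\mathcal N$ a standard normal variable,
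\[
e(t)\ge\tfrac12\sigma_0\sqrt t\,\Big(\Pb\big(\mathcal N\ge\sqrt{|\log t|/2}\big)-\Pb\big(\sigma_0W^*_t\ge\tfrac18\big)\Big)\ge c\,t^{3/4}|\log t|^{-1/2}\ge4t/\kappa .
\]
The control is thus admissible with $\Ec=0$. It is optimal by Lemma~\ref{lem:square}.

\emph{Step 3: a competitor from $\xi'$.} Keep $v$ and $\zeta$, and change the drift so that the state becomes $X^\circ_t=X_t+4(\delta-t)^+(\one_\Gamma+\kappa Rp)$. Then $z^\circ_t=z_t+4(\delta-t)^+\one_\Gamma$, which lies in $[0,2]$ by \eqref{eq:minority}. Also $\int z^\circ\d\zeta=0$, since $\zeta=0$ on $\Gamma$. The first integrand in \eqref{eq:excess} vanishes for $t>\delta$ and has expectation at most $Cp$ for $t\le\delta$. This control has $\Ec\le C_1p\delta$, and so does the optimal one.
\end{proof}

\begin{theorem}\label{thm:lower}
For every $\kappa\in(0,1)$ there are $T>0$ and smooth data satisfying Assumption~\ref{ass2} with the following property. For every small $\eps>0$, some two-valued $\xi,\xi'\in\Cc_0$ satisfy $\|\xi-\xi'\|=\eps$ and
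\[
D(\xi,\xi')\ge c\,\eps^{3/5}|\log\eps|^{1/10},\qquad\Sc(\xi,\xi')\ge c\,\eps^{6/5}|\log\eps|^{1/5}.
\]
\end{theorem}

\begin{proof}
Take the data \eqref{eq:data} and the horizon of Lemma~\ref{lem:ref}. In this proof $X,z,w,v,\zeta,e,\Ec$ refer to the optimal control from $\xi'$. Put $\tau=\delta/32$ and $I_t=\int_0^t(w-\kappa\E[w])\,\d s+\int_0^tv\,\d W$. Since $0\le z\le2$, equation \eqref{eq:z} yields
\begin{equation}\label{eq:zlow}
z_t\ge z'_{0-}+t+I_t+\zeta_t-\kappa e(t),\qquad t\le\tau .
\end{equation}

\emph{Step 1: lifting the corridor early is too expensive.} We have $z'_{0-}\ge\ell$, and $\int_{[0,\tau]}\tilde a\,\d a=\frac12a_\tau^2$ for $a=\zeta$ and $a=e$. So \eqref{eq:excess2} and \eqref{eq:zlow} give
\[
\Ec\ge\E[(\ell-I^*_\tau)\zeta_\tau]+\frac{1-\kappa}2\E[\zeta_\tau^2]\ge\frac\ell2\,e(\tau)-\frac R2\,\E\big[((I^*_\tau-\ell/2)^+)^2\big].
\]
Let $M=\int_0^\cdot\sigma(X)\,\d W$. By \eqref{eq:excess2} and Doob's inequality, $\E[((I-M)^*_\tau)^2]\le C\Ec$. The bound $\Pb(M^*_\tau\ge a)\le2e^{-a^2/(2\sigma_0^2\tau)}$ implies
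\[
\E\big[((M^*_\tau-\ell/2)^+)^2\big]\le4\sigma_0^2\tau\,e^{-\ell^2/(8\sigma_0^2\tau)}=4\sigma_0^2\tau\delta .
\]
Using Lemma~\ref{lem:ref}, we conclude that
\[
e(\tau)\le C(\Ec+\delta^2)/\ell\le C(C_1c_0+\delta/\ell)\,\delta .
\]
The constants here do not depend on $c_0$. We fix $c_0$ so small that $e(\tau)\le\tau/2$ for all small $\delta$.

\emph{Step 2: the minority must change its drift.} On $\Gamma$ we have $z'_{0-}=2\ge z_\tau$. Taking the expectation of \eqref{eq:zlow} given $\Gamma$, we find
\[
\frac\tau2\le\int_0^\tau\big(|\E[w_t|\Gamma]|+|\E[w_t]|\big)\d t\le2\sqrt{\tau/p}\,\|w\|_{\Lb^2}.
\]
The optimal control from $\xi$ has $\Ec=0$, so its drift equals $\gamma$ minus its $z$-coordinate. Hence $|w|=|\bar u+\bar z|$, and
\[
D(\xi,\xi')^2\ge c\|w\|^2_{\Lb^2}\ge c\,p\,\delta\asymp\delta^{3/2}|\log\delta|^{1/2}.
\]
On the other hand, $\eps\asymp\delta\sqrt p\asymp\delta^{5/4}|\log\delta|^{1/4}$. This distance is continuous in $\delta$, so it takes all small positive values. Since $\eps^{6/5}|\log\eps|^{1/5}\asymp\delta^{3/2}|\log\delta|^{1/2}$, the bound on $D$ follows. The bound on $\Sc$ then follows from \eqref{eq:DS}.
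\end{proof}

\begin{remark}
For $0<\kappa<1$, Theorems~\ref{thm:upper} and \ref{thm:lower} show that the worst-case order of second differences of $V$ is $\eps^{6/5}|\log\eps|^{1/5}$, in place of the deterministic $\eps^{3/2}$ of \cite{CCC}. We have not determined the optimal modulus for $\kappa=0$. The proof of Theorem~\ref{thm:upper} uses the order of the real line, and in higher dimension we prove only Theorem~\ref{thm:half}.
\end{remark}

\appendix
\section*{Appendix: Proofs of Auxiliary Results}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\begin{proof}[Proof of Lemma~\ref{lem:conv}]
Let $V_N$ be the value with the penalty on $\phi$, with arbitrary $\zeta\in\mathcal A$, and without the term in $\theta$. Clearly $V_N\le V$ and $V_N\le V_{N,N'}$. Given $\zeta\in\mathcal A$, extended by $0$ to negative times, set
\[
\zeta^h_t=\frac1h\int_{t-h}^t\zeta_s\,\d s+\frac{(t-T+h)^+}h\,\E[\zeta_T-\zeta_{T-}|\F_{T-h}].
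\]
This process has a nonnegative derivative in $\Lb^2$. Since $\F_{T-}=\F_T$, we have $(\zeta^h,\zeta^h_T)\to(\zeta,\zeta_T)$ in $\Lb^2\times L^2$ as $h\to0$. Therefore $V_{N,N'}\to V_N$ as $N'\to\infty$.

Next take controls that are $1/N$-optimal for $V_N$. As in Lemma~\ref{lem:exist}, they are bounded, and a subsequence of $(u,v,\zeta,\zeta_T)$ converges weakly to a control. The convex functional $\E\int_0^T\dist(\phi_t,[-1,1])^2\d t$ is $O(1/N)$ along the sequence, so the limit is admissible. Weak lower semicontinuity of $J$ and monotonicity in $N$ give $V\le\lim_NV_N$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:order}]
We combine the monotonicity argument of \cite{HP} with a resampling of the Brownian path, in the spirit of \cite{GY}. Under $\Pb^x$, the solution is a functional of $W$. Fix $t$. Let $W,W'$ be Brownian motions that are coupled arbitrarily on $[0,t]$ and share their increments after $t$, these increments being independent of the past. Evaluate the functional for $x$ at $W$ and the functional for $x'$ at $W'$, and let bars denote differences.

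On $[t,T]$ both processes solve \eqref{eq:FBSDE} with the same noise and the same deterministic mean-field terms. Let $\beta>0$ be the convexity constant of $f_0$. Then $\bar X\bar F-\bar v\bar Z\ge\beta\bar X^2$, $\bar X\bar\eta\le0$, $\bar Y\bar\theta\le0$ and $\bar X_T\bar Y_T\ge0$. By It\^o's formula, every stopping time $S\in[t,T]$ of the joint filtration $(\mathcal G_s)$ satisfies
\begin{equation}\label{eq:mono}
\bar X_S\bar Y_S\ge\E\Big[\int_S^T(\beta\bar X_s^2+\bar Y_s^2)\,\d s\,\Big|\,\mathcal G_S\Big]\ge0 .
\end{equation}

(i) Take $t=0$ and $x>x'$. Before the first zero of $\bar X$, we have $\bar X>0$ and hence $\bar Y\ge0$. From that time on, \eqref{eq:mono} forces $\bar X=\bar Y=0$. Thus $\bar Y\ge0$, $\bar\eta\le0$ and $\bar\theta\le0$ throughout. Taking expectations proves (i).

(ii) Take $x=x'$, and let $W,W'$ agree on $[0,s]$ and have independent increments on $[s,t]$. Then \eqref{eq:mono} gives $\operatorname{Cov}(X_t,Y_t|\F_s)\ge0$. Sum these conditional covariances over a partition of an interval $[a,b]$, multiply by $\one_\Gamma$ with $\Gamma\in\F_a$, and take expectations. The drifts lie in $\Lb^2$, so their contribution vanishes with the mesh. We get $\E[\one_\Gamma\int_a^bv_tZ_t\,\d t]\ge0$, and hence $vZ\ge0$ a.e. Therefore
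\[
0\ge v\,\pa_vf_0(X,m,v)\ge\beta v^2+v\,\pa_vf_0(X,m,0).
\]
This bounds $|v|$. The bounds on $Z$ and $F$ follow from the Lipschitz property of $\nabla f_0$.

(iii) We use an elementary fact. Suppose that $\psi=a+b$, where $a$ is continuous, $b$ is absolutely continuous, $a_0=b_0=0$ and $\psi\dot b\le0$ a.e. Then $|\psi_t|\le2a^*_t$, as one sees by integrating from the last zero of $\psi$.

Take two independent copies under $\Pb^x$. By \eqref{eq:mono} and continuity, a.s.\ $\bar X_t\bar Y_t\ge0$ for all $t$. It follows that $\bar X(-\bar Y+\bar\theta)\le0$ and $\bar Y\bar\eta\le0$. The fact above bounds each of $|\bar X_t|$ and $|\bar Y_t|$ by $2(\Theta_t+\Theta'_t)$. Integrating out the second copy gives the bounds for $X$ and $Y$. Those for $K$ and $\zeta$ follow from
\[
K_t=Y_t-Y_0+\int_0^tF\,\d s-\int_0^tZ\,\d W+\kappa k(t),\qquad\zeta_t=X_t-x+\int_0^tY\,\d s-\int_0^tv\,\d W,
\]
because $Y_0$ is constant under $\Pb^x$.
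\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:apriori}]
The second limit in \eqref{eq:feas} follows from \eqref{eq:energy} and Jensen's inequality. For $h=(y^x+\gamma)^-$, \eqref{eq:energy} and \eqref{eq:FBSDE} give $\int_0^Th^2\le C_\xi/N'$ and $\int_0^T\dot h^2\le C_\xi N$. Hence
\[
\sup h^2\le\frac1T\int_0^Th^2+2\int_0^T|h\dot h|\le C_\xi N^{-1/2}.
\]

Since $m^x=\varphi^x+\kappa R\varphi$, the distance from $m^x$ to $[-R,R]$ tends to $0$ in $L^2(0,T)$. Moreover, $[m^x]_s^t\ge-\int_s^t|y^x|\ge-C_\xi\sqrt{t-s}$. If $m^x(t)>R+1$ at some $t\le T/2$, then $m^x>R+\frac12$ on an interval after $t$ whose length does not depend on $N$. If $m^x(t)<-R-1$, then $m^x<-R-\frac12$ on such an interval before $t$; here we use $m^x(0)\ge-R$. Both are impossible for $N$ large.

For $t\le T/2$, Lemma~\ref{lem:order}(ii)--(iii) and Doob's inequality now give
\[
\max_x\E^x[\Theta_t^2]\le C\int_0^t\big(1+\max_x\E^x[\Theta_s^2]\big)\d s .
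\]
By Gronwall's lemma, $\E^x[\Theta_t^2]\le Ct$. Finally,
\[
0\le e^x(t)\le e^L(t)=[m^L]_0^t+\int_0^ty^L\,\d s\le2R+1+\int_0^T|y|\,\d s\le C .
\]
Lemma~\ref{lem:order}(iii) then bounds the second moments of $X_t$ and $\zeta_t$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rare}]
For $\tau$ small we have $3\tau\le T/2$, $\rho\le1$ and $C_0\E^x[\Theta_{3\tau}]\le\rho/2$. The first assertion follows from Lemma~\ref{lem:order}(iii). In particular $|X|\le R+2$ on $[0,3\tau\wedge\vartheta]$. By Lemma~\ref{lem:order}(ii), $|v|$, $|Z|$ and $|F|$ are bounded there by a constant $\Sigma$ that does not depend on $\Lambda$.

Let $a=\rho/(6C_0)$. We may assume $3\Sigma\tau\le a$. If $\vartheta\le3\tau$, then one of the martingales $\int v\,\d W$ and $\int Z\,\d W$ has reached modulus $a$ by time $\vartheta$. Let $M$ be either of them, stopped at $\vartheta$.

Put $j=\Lambda^2/(216C_0^2\Sigma^2)$ and $s=3\tau/t\ge1$. For $\tau$ small, the exponential martingale inequality gives
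\[
\Pb^x(\vartheta\le t)\le4e^{-a^2/(2\Sigma^2t)}=4\tau^{js}\le4\tau^js^{-2}.
\]
If $j\ge6$, this is at most $\tau^4t^2$.

For the second bound, put $\alpha=\sqrt{|\log\tau|/\tau}$ and $\nu=\alpha^2\Sigma^2/2$. The process $e^{-\nu t}(\cosh(\alpha M_t)-1)$ starts at $0$ and has drift at most $\nu$ on $[0,3\tau]$. Therefore $\E^x[\cosh(\alpha M_S)-1]\le\nu e^{3\nu\tau}\E^x[S]$. Doob's maximal inequality, applied to both martingales, yields
\[
\Pb^x(\vartheta\le S)\le\frac{2\nu e^{3\nu\tau}}{\cosh(\alpha a)-1}\,\E^x[S].
\]
Here $e^{3\nu\tau}=\tau^{-3\Sigma^2/2}$ and $e^{\alpha a}=\tau^{-\Lambda/(6C_0)}$. If $\Lambda$ is large and $\tau$ is small, the fraction is at most $\tau$.
\end{proof}

\end{document}
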